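# A Short Proof of the Nearest Neighbor Risk Bound in Supervised Manifold Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Curves on a $d$-dimensional manifold can be classified by a nearest neighbor vote in learned coordinates. Tan and Zang (2025) state that, with their supervised embedding and $k=\lfloor\delta^{-2/d}\rfloor$ neighbors, the excess risk is at most $C\delta^{(1+\gamma)/d}$ for all large $n$. We give a short, self-contained proof of this bound that needs no identifiability assumption. The statement does need a correction, because the labels that vote also shape the embedding: in two examples the excess risk stays above a constant for every fixed $k$. We prove the bound for the stated $k$ when the labels asymptotically do not affect the choice of neighbors. We prove it without that proviso for $k=\lfloor n\delta\rfloor$, which equals the stated $k$ at the critical sample size $n=\delta^{-(d+2)/d}$.

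## 1 Introduction

Functional observations often vary along only a few nonlinear directions. This has led to manifold methods for representation (Chen and Müller, 2012), regression (Lin and Yao, 2021) and clustering (Tan et al., 2024). For classification, Tan and Zang (2025) introduced functional supervised manifold learning (FSML). It estimates geodesic distances, enlarges those between different classes, applies multidimensional scaling (MDS), and places a new curve by local linear regression.

Their Theorem 1 concerns the $k$-nearest neighbor ($k$-NN) classifier in the resulting coordinates. For $k=\lfloor\delta^{-2/d}\rfloor$ and $n\gtrsim\max\{N_\delta,\delta^{-(d+2)/d}\}$, it bounds the excess risk by $C\delta^{(1+\gamma)/d}$, where $\gamma$ is the margin exponent. Their route passes through two convergence rates for the coordinate map. These rest on an identifiability assumption, the geodesic distance theory of Tan et al. (2024), and the bias analysis of Lin and Yao (2021).

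In this article, we take a shorter route. A nearest neighbor rule sees only distances, so the coordinate map need not be identified. Since $N_\delta$ is unspecified, the distances need only be consistent. Consistency follows from the least squares property of principal component analysis (PCA), a telescoping sum, and boundedness of the regression weights. One application of Hoeffding's inequality then gives the risk bound. The only other probabilistic tool is the Vapnik–Chervonenkis inequality.

Our result differs from the printed theorem in two respects.

- **We prove a corrected statement.** The labels of the selected neighbors need not be conditionally independent, since they influenced the selection. Examples 1 and 2 show that this can destroy the bound under the hypotheses displayed in the main text of Tan and Zang (2025). Theorem 1 gives two repairs, each with the original bound. Section 4 identifies a special case that we leave undecided.
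- **We state our own regularity conditions.** The lettered conditions of Tan and Zang are in a supplement that we could not consult. Ours are modeled on their main text, Lin and Yao (2021) and Gadat et al. (2016). Remark 2 explains how the result carries over to other conditions on the estimation steps.

The risk calculation descends from Audibert and Tsybakov (2007), Chaudhuri and Dasgupta (2014) and Gadat et al. (2016). Integrating directly against the margin distribution is also a known device; see Döring et al. (2018) and Györfi et al. (2026). The closest result on inexact neighbors is that of Reeve and Brown (2018), whose neighbors depend on the covariates alone. Wang et al. (2018) found a related contrast between fixed and growing $k$ when the test point is perturbed. Our geometric steps are elementary versions of arguments for local PCA (Zhang and Zha, 2004), discrete parallel transport (Singer and Wu, 2012; Budninskiy et al., 2019) and local polynomial weights (Tsybakov, 2009, Lemma 1.3).

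Section 2 describes the classifier and the examples. Section 3 states the results, and Section 4 discusses their scope. The Appendix contains all proofs.

## 2 Functional Supervised Manifold Learning

### 2.1 Model

Let $(X_i,Y_i)$, $0\le i\le n$, be i.i.d. copies of $(X,Y)$, where $Y\in\{0,1\}$ and $X$ lies on a $d$-dimensional manifold $\mathcal M\subset L^2[0,1]$. As in Tan and Zang (2025), $\mathcal M$ has an isometric chart $\mu$. Put $Z_i=\mu(X_i)$, so that the geodesic distance between $X_i$ and $X_j$ is the Euclidean distance $|Z_i-Z_j|$.

The training curves are recovered from discrete measurements as $\hat X_1,\dots,\hat X_n$. The test pair $(X_0,Y_0)$ is independent of all training data. Write
$$
\eta(x)=E(Y\mid X=x),\qquad H^*=\mathbf 1\{\eta>1/2\},\qquad \mathcal R(H)=P\{H(X_0)\ne Y_0\}.
$$

### 2.2 Geodesic Distance Estimation

Local PCA at a curve uses its $k_{\rm PCA}$ nearest recovered curves. We regard the first $d$ eigenfunctions as a linear isometry $\mathbb R^d\to L^2$, denoted by $\Phi_i$ at $\hat X_i$ and by $\Phi_0$ at $X_0$.

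Let $G$ be a connected graph built from the recovered curves. Along a shortest path $i=i_0,\dots,i_\ell=j$, put $v_r=\Phi_{i_r}^*(\hat X_{i_{r-1}}-\hat X_{i_r})$, and let $O_r$ be the orthogonal polar factor of $\Phi_{i_r}^*\Phi_{i_{r-1}}$. The unfolded path is
$$
\sum_{r=1}^{\ell}O_\ell\cdots O_{r+1}v_r. \tag{2.1}
$$
The estimate $\hat d_{ij}$ averages the norms of (2.1) over the two directions of travel.

### 2.3 Interpolation and Classification

For $\xi\ge0$, the proximities are
$$
D_{ij}=\hat d_{ij}+\frac{\xi\,\mathbf 1\{Y_i\ne Y_j\}}{\hat d_{ij}+\sqrt\xi},
$$
with no penalty if $\xi=0$. MDS returns $\hat Z_1,\dots,\hat Z_n\in\mathbb R^d$ with loss
$$
\epsilon_{\rm MDS}=\max_{i,j}\big|D_{ij}-|\hat Z_i-\hat Z_j|\big|.
$$

Let $\chi_i=\Phi_0^*(\hat X_i-X_0)$, and let the weights $p_i\propto K(\|\hat X_i-X_0\|/b)$ sum to one. Here $b$ is the regression bandwidth. Denote the $p$-weighted mean and covariance of the $\chi_i$ by $\bar\chi$ and $V$. The local linear estimate of the coordinates of $X_0$ is
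$$
\hat Z_0=\sum_{i=1}^n w_i\hat Z_i,\qquad w_i=p_i\{1-\bar\chi^\top V^{-1}(\chi_i-\bar\chi)\}. \tag{2.2}
$$
These weights satisfy $\sum w_i=1$ and $\sum w_i\chi_i=0$.

Let $S$ index the $k$ points $\hat Z_i$ nearest to $\hat Z_0$, with ties broken by index. The classifier is
$$
\hat H_k(X_0)=\mathbf 1\Big\{k^{-1}\sum_{i\in S}Y_i>1/2\Big\}.
$$

### 2.4 Synthetic Examples

In both examples, $X(t)\equiv Z$ with $Z$ uniform on $[0,1]$, and $\eta=(3+Z)/5$. Thus $d=1$, $H^*\equiv1$, and the margin condition holds for every $\gamma$.

**Example 1.** Record the curves without error, take $\xi=1/n$, and let MDS return a minimizer of $\epsilon_{\rm MDS}$. Then, for every fixed $k$,
$$
\liminf_{n\to\infty}\{\mathcal R(\hat H_k)-\mathcal R(H^*)\}\ge 1/18000 .
$$

**Example 2.** Divide $[0,1]$ into $\lceil n^{2/3}\rceil$ equal cells, and round each measurement to the midpoint of its cell. These errors have mean zero and finite variance, but they depend on $X$. Use classical MDS with any $0<\xi\le n^{-2}$. Then, for every fixed $k$,
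$$
\mathcal R(\hat H_k)-\mathcal R(H^*)\to1/5 .
$$

Both examples satisfy Conditions (A) to (C) below and the identifiability assumption of Tan and Zang. The embedding converges uniformly, but at a vanishing scale it sorts the points into groups of a single label. A fixed number of neighbors can then come entirely from a minority group. Neither lower bound depends on $k$, so no bound $C\delta^{1+\gamma}$ can hold for all $\delta$ with $k=\lfloor\delta^{-2}\rfloor$. Section C of the Appendix proves these claims.

## 3 Theoretical Properties

Tuning parameters are deterministic sequences in $n$. Let $\mathcal F$ be the $\sigma$-field generated by $X_0,\dots,X_n$ and $\hat X_1,\dots,\hat X_n$, and put $h=(k_{\rm PCA}/n)^{1/d}$.

**(A)** $\mathcal M=\iota(\mathcal U)$, where $\mathcal U\subset\mathbb R^d$ is compact and convex with nonempty interior. The map $\iota=\mu^{-1}$ is injective and $C^2$, and each derivative $T_z=D\iota(z)$ is a linear isometry. The density of $Z=\mu(X)$ is bounded above and away from zero on $\mathcal U$.

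**(B1)** Given $\mathcal F$, the labels are independent with means $\eta(X_i)$. This holds, for instance, if the design points and measurement errors are independent of the curves and labels.

**(B2)** There are sequences $e$, $g$ and $m$ with the following property. With probability tending to one, $\max_i\|\hat X_i-X_i\|\le e$, every edge $ij$ of $G$ has $|Z_i-Z_j|\le g$, and every path used in (2.1) has at most $m$ edges.

**(B3)** The kernel $K\ge0$ is bounded, supported on $[-1,1]$, and bounded away from zero near the origin. Also, $k_{\rm PCA}/\log n\to\infty$ and $b\ge h$.

**(B4)** In probability,
$$
\rho_n=b+\sqrt\xi+\epsilon_{\rm MDS}+m^2(h+e/h+g^3)\to0 .
$$

**(C)** The function $\eta$ is $L$-Lipschitz for the geodesic distance, and $P\{0<|\eta(X)-1/2|\le u\}\le C_0u^\gamma$ for all $u>0$.

Any method of recovering the curves is allowed, provided that its error $e$ satisfies (B4). If $e=O(h^2)$, the term $e/h$ is absorbed by $h$.

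The first result controls the distortion of distances from the test point,
$$
\omega_n=\max_{1\le j\le n}\big||\hat Z_j-\hat Z_0|-|Z_j-Z_0|\big|.
$$

**Proposition 1.** *Under Conditions (A) and (B2) to (B4), there is a constant $C$ such that $P(\omega_n\le C\rho_n)\to1$.*

The selected neighbors are therefore close to $X_0$. The examples show that closeness is not enough when $k$ is fixed. For that case we use the following assumption.

**Assumption L.** There is an $\mathcal F$-measurable set $S^\circ$ of $k$ indices such that $P(S\ne S^\circ)\to0$.

**Theorem 1.** *Under Conditions (A), (B1) to (B4) and (C), there is a constant $C$ with the following property. For every $\delta\in(0,1]$ there is $N_\delta$ such that*
$$
\mathcal R(\hat H_k)-\mathcal R(H^*)\le C\delta^{(1+\gamma)/d}\qquad\text{for all } n\ge\max\{N_\delta,\delta^{-(d+2)/d}\},
$$
*in each of the following cases:*

*(a) $k=\lfloor\delta^{-2/d}\rfloor$ and Assumption L holds;*

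*(b) $k=\lfloor n\delta\rfloor$.*

Part (a) has the number of neighbors, the range of sample sizes and the bound of the original theorem. Part (b) allows any $\xi\to0$ and any MDS with vanishing loss, however it uses the labels. Thus FSML with a suitable number of neighbors is asymptotically optimal without Assumption L.

**Remark 1.** Assumption L is automatic for $\xi=0$. For classical MDS it also holds whenever $\xi\to0$ fast enough, provided that the distances $|\hat Z_j-\hat Z_0|$ at $\xi=0$ are distinct with probability tending to one; see Section B of the Appendix. Example 2 shows that the condition on ties cannot be dropped.

**Remark 2.** The proof of Theorem 1 uses (B2) to (B4) only to know that $\omega_n\to0$ in probability. They can be replaced by any conditions that make the coordinates consistent uniformly on the sample and at each fixed $x\in\mathcal M$. Indeed, dominated convergence then gives consistency at $X_0$. This covers any setting in which the two coordinate rates of Tan and Zang hold and tend to zero. We do not use those rates here.

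## 4 Discussion

The risk bound has two ingredients: the learned distances are consistent, and the voters nearly coincide with a set chosen without the labels. For $k=\lfloor n\delta\rfloor$, the first ingredient implies the second, because the labels can affect the selection only within a thin shell. For fixed $k$, that shell may contain every voter.

One special case of the printed statement remains undecided. It combines classical MDS, measurement errors independent of the curves, fixed $k$, and $\xi$ tending to zero slowly. Example 1 shows that a proof for this case must use more about MDS than its loss. Example 2 shows that it must use more about the recovery errors than their size.

## Appendix

The constants $c,C>0$ may change from line to line. They never depend on $n$ or $\delta$.

### A Proof of Proposition 1

Let $N(A)=\#\{1\le i\le n:Z_i\in A\}$. We use the relative Vapnik–Chervonenkis inequality (Boucheron et al., 2005, Theorem 5.1) in the following form. For a class of sets of finite VC dimension, with probability at least $1-1/n$, every set $A$ in the class satisfies
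$$
\tfrac12nP(Z\in A)-C\log n\le N(A)\le2nP(Z\in A)+C\log n. \tag{A.1}
$$
We apply it to balls, spherical shells, and intersections of a ball with a slab. Work on this event and the event in (B2), with $n$ large. The rest of the proof is deterministic.

By convexity, $P\{Z\in B(z,r)\}\asymp r^d$ for $z\in\mathcal U$ and $r\le\operatorname{diam}\mathcal U$. Since $nh^d/\log n\to\infty$,
$$
cnr^d\le N\{B(z,r)\}\le Cnr^d\qquad(h\lesssim r\le\operatorname{diam}\mathcal U). \tag{A.2}
$$
Suppose that $r\ge h$ and that $I$ indexes at least $c_1nr^d$ sample points in a ball of radius $C_1r$. Then there is $c_2=c_2(c_1,C_1)>0$ such that, for every unit vector $v$ and real $a$,
$$
|v^\top Z_i-a|\ge c_2r\quad\text{for at least half of the } i\in I. \tag{A.3}
$$
Indeed, by (A.1) the excluded slab contains at most $Cc_2nr^d+C\log n$ sample points of the ball.

Finally, compactness and (A) give $c|z-z'|\le\|\iota(z)-\iota(z')\|\le|z-z'|$. Put $\theta=h+e/h$, which tends to zero.

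*Step 1: tangent spaces.* Fix $0\le i\le n$ and write $T=T_{Z_i}$. Let $I$ be the PCA neighborhood and $\Pi$ the projection onto its leading $d$ eigenfunctions. By (A.2) and $e=o(h)$, every $j\in I$ has $|Z_j-Z_i|\le Ch$. With bars denoting means over $I$, Taylor's formula gives
$$
\hat X_j-\overline{\hat X}=T(Z_j-\bar Z)+O(h\theta).
$$
Projection onto the range of $T$ thus leaves a mean squared residual $O(h^2\theta^2)$, and PCA does at least as well. By the triangle inequality,
$$
\frac1{|I|}\sum_{j\in I}\|(T-\Pi T)(Z_j-\bar Z)\|^2\le Ch^2\theta^2.
$$
By (A.3), the covariance of these $Z_j$ is at least $ch^2I_d$. Hence $\|T-\Pi T\|\le C\theta$. The estimated tangent space therefore has the orthonormal frame $\Pi T(T^*\Pi T)^{-1/2}=T+O(\theta)$. Neither $\hat d_{ij}$ nor (2.2) depends on the choice of orthonormal frames, so we may assume that
$$
\Phi_i=T_{Z_i}+O(\theta),\qquad 0\le i\le n.
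$$

*Step 2: unfolding.* The array $\langle\partial_\alpha\iota,\partial_\beta\partial_\nu\iota\rangle$ is symmetric in $\beta,\nu$. Differentiating $T_z^*T_z=I_d$ shows that it is antisymmetric in $\alpha,\beta$. An array with both properties vanishes. Consequently,
$$
T_z^*D^2\iota(z')=(T_z-T_{z'})^*D^2\iota(z')=O(|z'-z|).
$$
Integrating once, and then again, along the segment from $z$ to $z'$ gives
$$
T_z^*T_{z'}=I_d+O(|z'-z|^2),\qquad T_z^*\{\iota(z')-\iota(z)\}=z'-z+O(|z'-z|^3). \tag{A.4}
$$
The polar factor of a matrix is an orthogonal matrix nearest to it. Thus Step 1 and (A.4) yield
$$
O_r=I_d+O(\theta+g^2),\qquad v_r=Z_{i_{r-1}}-Z_{i_r}+O(e+\theta g+g^3).
$$
A product of at most $m$ of these orthogonal matrices is $I_d+O\{m(\theta+g^2)\}$. The sum (2.1) therefore telescopes to $Z_i-Z_j+O\{m^2(\theta+g^3)\}$. The label penalty is at most $\sqrt\xi$, so
$$
\tau:=\max_{1\le i,j\le n}\big||\hat Z_i-\hat Z_j|-|Z_i-Z_j|\big|\le\epsilon_{\rm MDS}+\sqrt\xi+Cm^2(\theta+g^3). \tag{A.5}
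$$

*Step 3: interpolation.* If $p_i>0$, then $|\chi_i|\le b$ and $|Z_i-Z_0|\le Cb$. By (A.2), there are at most $Cnb^d$ such indices.

For a small constant $c_1$, let $I=\{i\ge1:|Z_i-Z_0|\le c_1b\}$. This set has at least $cnb^d$ elements, each with $p_i\ge c/(nb^d)$. On $I$, Step 1 and (A.4) give $\chi_i=Z_i-Z_0+o(b)$. Hence (A.3) gives $V\ge cb^2I_d$, and (2.2) gives
$$
\sum_i|w_i|\le C. \tag{A.6}
$$
Choose any $l\in I$. Since the weights sum to one,
$$
|\hat Z_0-\hat Z_l|\le\sum_i|w_i|\,|\hat Z_i-\hat Z_l|\le C(b+\tau).
$$
Therefore $\omega_n\le|\hat Z_0-\hat Z_l|+\tau+|Z_l-Z_0|\le C\rho_n$. $\square$

### B Proofs of Theorem 1 and Remark 1

*Proof of Theorem 1.* Fix $\delta$ and put $t=\delta^{1/d}$. In both cases, $t^{-2}/2\le k\le nt^d$.

*Step 1: voters chosen without the labels.* Let $R$ be the distance from $Z_0$ to its $k$th nearest $Z_i$. By (A.1), $R\le Ct$ with probability tending to one. At least $k$ embedded points lie within $R+\omega_n$ of $\hat Z_0$, so
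$$
|Z_i-Z_0|\le R+2\omega_n\qquad(i\in S).
$$
By Proposition 1, $\omega_n\to0$ in probability.

In case (a), take $S^\circ$ from Assumption L. In case (b), let $S^\circ$ index the $k$ points $Z_i$ nearest to $Z_0$. The points indexed by $S\setminus S^\circ$ then lie in the shell $R\le|z-Z_0|\le R+2\omega_n$. By (A.1), with probability tending to one their number is at most $Cn\omega_n+C\log n$, which is $o_p(k)$.

In both cases, $S^\circ$ is $\mathcal F$-measurable and the event
$$
\Omega_n=\Big\{|S\setminus S^\circ|\le kt,\quad\max_{i\in S^\circ}|Z_i-Z_0|\le C_1t\Big\}
$$
has probability tending to one, for a constant $C_1$ independent of $\delta$. Choose $N_\delta$ so that $P(\Omega_n^c)\le t^{1+\gamma}$ for $n\ge N_\delta$.

*Step 2: the vote.* Put
$$
\Delta=|\eta(X_0)-1/2|,\qquad W=\frac1k\sum_{i\in S^\circ}\{Y_i-\eta(X_i)\},\qquad C_2=1+LC_1.
$$
On $\Omega_n$, the mean label over $S$ is within $C_2t+|W|$ of $\eta(X_0)$. Disagreement with $H^*$ then forces $\Delta\le C_2t+|W|$.

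By (B1) and Hoeffding's (1963) inequality, for $u\ge0$,
$$
P(|W|\ge tu\mid\mathcal F)\le2\exp(-2kt^2u^2)\le2\exp(-u^2)=2P(\zeta\ge u),
$$
where $\zeta$ is the square root of a standard exponential variable independent of everything else. Hence
$$
\begin{aligned}
\mathcal R(\hat H_k)-\mathcal R(H^*)
&=E\big[2\Delta\,\mathbf 1\{\hat H_k(X_0)\ne H^*(X_0)\}\big]\\
&\le P(\Omega_n^c)+4E\big[\Delta\,\mathbf 1\{0<\Delta\le t(C_2+\zeta)\}\big]\\
&\le\big\{1+4C_0E(C_2+\zeta)^{1+\gamma}\big\}\,t^{1+\gamma}.
\end{aligned}
$$
The last line applies the margin condition given $\zeta$. $\square$

*Proof of Remark 1.* Let $\Pi_0$ be the $n\times n$ centering matrix. Classical MDS uses the leading $d$ eigenpairs of $B_\xi=-\Pi_0(D_{ij}^2)\Pi_0/2$. By Step 2 of Section A, $B_0$ is within $o_p(n)$, in operator norm, of the centered Gram matrix of the $Z_i$. Since $\operatorname{Cov}(Z)$ is positive definite, the leading $d$ eigenvalues are positive and separated from the rest with probability tending to one.

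On this event, the Gram matrix of the $\hat Z_i$ is continuous at $\xi=0$. So are the distances $|\hat Z_j-\hat Z_0|$, because the weights in (2.2) do not involve $\xi$. If these distances are distinct at $\xi=0$, their order is unchanged for all $\xi$ below some positive random threshold. Choose $\xi_n^*>0$ so that this threshold lies in $(0,\xi_n^*]$ with probability at most $1/n$. For $\xi\le\xi_n^*$, Assumption L holds with $S^\circ$ the neighbor set at $\xi=0$. $\square$

### C Details of the Examples

This section is not used in the proof of Theorem 1. Statements about the sample hold with probability tending to one. Counts of each label in intervals follow from (A.1) applied to the pairs $(Z_i,Y_i)$.

Take $k_{\rm PCA}=\lceil n^{2/3}\rceil$, $b=n^{-1/4}$, and a $C^1$ kernel satisfying (B3). Join recovered curves at distance at most $n^{-1/7}$, and among shortest paths use one with the fewest edges. Then $g=O(n^{-1/7})$ and $m=O(n^{1/7})$.

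Local linear presmoothing on a fine grid reproduces constants. Thus $\hat X_i\equiv Q_i$, where $Q_i=Z_i$ in Example 1 and $Q_i$ is the rounded value in Example 2. Unfolding is exact on a line, so $\hat d_{ij}=|Q_i-Q_j|$; this would hold for any connected graph. As $e=O(h^2)$, Condition (B4) follows from the bounds on $\epsilon_{\rm MDS}$ below. Write $s=\sqrt\xi$.

The identifiability assumption of Tan and Zang requires $\max_i|\hat Z_i-Z_i|\le c\tau$, with $\tau$ as in (A.5). On a line it holds with $c=2$ after a rigid motion, which does not change the classifier. To see this, let $Z_l$ and $Z_r$ be the smallest and largest sample points, and arrange that $\hat Z_l=Z_l\le\hat Z_r$. If $\hat Z_i\ge\hat Z_l$, comparison with $l$ gives $|\hat Z_i-Z_i|\le\tau$. Otherwise, comparison with $r$ gives $|\hat Z_i-Z_i|\le2\tau$.

*Example 1.* We first exhibit a configuration with small loss. Put $a=s/6$. Round class 1 to the lattice $a\mathbb Z$ and class 0 to $a(\mathbb Z+1/2)$. Every distance changes by at most $a$.

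A pair with different labels at distance $u$ ends up at least $\max(a/2,u-a)$ apart. Its proximity $D(u)=u+s^2/(u+s)$ is increasing in $u$, while $D(u)-u$ is positive and decreasing. The loss of this configuration is therefore at most
$$
D(3a/2)-a/2=29s/30.
$$
A minimizer does at least as well. Since $D(u)\ge s$, it keeps different labels at least $s/30$ apart. It also has $\tau\le2s$, so $|\hat Z_i-Z_i|\le4s$ after alignment.

Place $\lfloor1/(18s)\rfloor$ nonoverlapping intervals of length $9s$ in $[1/4,3/4]$. The middle ninth of each contains at least $cns$ points $Z_i$ of class 0, and their images remain in the interval. Cut each interval into 900 equal pieces. For large $n$, one piece in each interval contains at least $k$ embedded points of class 0.

If $\hat Z_0$ falls in such a piece, those points are within $s/100$ of it. Every point of class 1 is at least $s/30-s/100>s/100$ away, so the prediction is 0. The total length of the chosen pieces tends to $1/1800$.

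Given the training data, $\hat Z_0=\varphi(Z_0)$, where
$$
\varphi(z)=z+\sum_iw_i(z)(\hat Z_i-Z_i).
$$
The bounds in Step 3 of Section A are uniform in $z$. They give $\sum|p_i'|=O(1/b)$, $\bar\chi'=O(1)$, $V'=O(b)$ and $V\ge cb^2$. Differentiating (2.2) then gives $\sum|w_i'|=O(1/b)$. Hence $\varphi(z)=z+O(s)$ and $\varphi'(z)=1+O(s/b)$.

It follows that $\hat Z_0$ has conditional density at least $1/2$ on $[1/4,3/4]$. Since $2\eta-1\ge1/5$, the excess risk is at least $1/18000-o(1)$. $\square$

*Example 2.* Let $a$ now denote the cell width, so that $s=o(a)$. Direct expansion gives $D_{ij}^2=(Q_i-Q_j)^2+\Psi_{ij}$, where
$$
\Psi_{ij}=\xi\psi_{ij}\mathbf 1\{Y_i\ne Y_j\},\qquad\psi_{ij}=1+\frac{\hat d_{ij}^{\,2}}{(\hat d_{ij}+s)^2}\in[1,2].
$$
With $q_i=Q_i-\bar Q$, we have $B_\xi=qq^\top-\Pi_0\Psi\Pi_0/2$ and $|q|^2/n\to1/12$. The top eigenvalue is therefore $\lambda=|q|^2+O(n\xi)$.

Classical MDS returns an eigenvector $y$ with $|y|^2=\lambda$. Choose its sign so that $\alpha=q^\top y/\lambda\ge0$. The eigenvalue equation is
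$$
y=\alpha q-\Pi_0\Psi y/(2\lambda). \tag{C.1}
$$
Each entry of the last term is $O(\xi)$, and taking norms gives $\alpha=1+O(\xi)$. Thus $\hat Z_i=y_i+\bar Q=Q_i+O(\xi)$ uniformly, and $\epsilon_{\rm MDS}=O(s)$. Since $\sum w_iQ_i=Z_0$, (A.6) also gives $\hat Z_0=Z_0+O(\xi)$.

By (C.1), points with the same cell and label have the same image. If $i$ and $i'$ share a cell and have labels 1 and 0, then
$$
\hat Z_i-\hat Z_{i'}=\frac{\xi}{2\lambda}\sum_j(2Y_j-1)\psi_{ij}y_j.
$$
Outside this cell, $\psi_{ij}\to2$ uniformly, and the cell contains $o(n)$ points. Uniformly over cells, the sum divided by $n$ therefore tends to
$$
2E\{(2Y-1)(Z-1/2)\}=1/15>0.
$$
Each cell thus produces two piles within $O(\xi)$ of its midpoint, with class 0 strictly to the left. Each pile contains at least $cna>k$ points.

Outside a set of test points of probability $O(\xi/a)$, the prediction is consequently 0 on the left half of every cell and 1 on the right half. The excess risk tends to $E\{2\eta(X)-1\}/2=1/5$. $\square$
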